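\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,bbm}
\usepackage[margin=1in]{geometry}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage[colorlinks,citecolor=blue,linkcolor=black]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\allowdisplaybreaks

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\epsilon}
\newcommand{\PP}[1]{\mathbb{P}\left\{{#1}\right\}}
\newcommand{\One}[1]{\mathbbm{1}\{{#1}\}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cFDR}{\textnormal{cFDR}}
\newcommand{\Pow}{\textnormal{Pow}}
\newcommand{\ii}{\mathrm{i}}
\renewcommand{\hat}{\widehat}

\title{Selection from Hierarchical Data beyond the Calibration Group Sizes}
\author{Claude}
\date{Autonomous unpublished manuscript}

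\begin{document}
\maketitle

\begin{abstract}
Conformal methods can select groups of observations, for instance those with a large mean outcome, while controlling the false discovery rate (FDR). The group-level e-values of Lee and Ren do so by truncating calibration groups to the size of the test group, and they discard every smaller group. We ask how much larger than the calibration groups a test group can be. For group means and other additive criteria, with conditionally i.i.d.\ units, we find the exact order. Given $K$ calibration groups of size $n$, finite-sample FDR control with asymptotically oracle power is possible for test groups of size $r\ge n$ if and only if $r=o(n\min\{n,\log K\})$. We also give the threshold for arbitrary unequal calibration sizes. No moment, boundedness or smoothness condition is imposed. For general group criteria, selection can already be impossible at $r=n+1$. The main tool turns $n$ observations from any distribution on $\R^d$ into a draw, with a signed weight, that mimics the sum of $r$ observations. It is a classical construction derived from a quantum algorithm for mean estimation. As a by-product, the distribution function of the sum of $r$ terms of an infinite exchangeable sequence is determined, to any fixed accuracy, by the joint law of $O(\sqrt r)$ terms.
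\end{abstract}

\section{Introduction}

Predictions from a fitted model are often used to shortlist candidates whose outcomes have not yet been measured. Conformal selection~\cite{jin} attaches a guarantee to such a shortlist. It compares each candidate with labeled calibration data, and it keeps the FDR, the expected fraction of unsuitable candidates among those selected, below a chosen level $\alpha$.

Lee and Ren~\cite{leeren} carried this approach over to data that come in groups. Besides individuals, they select whole groups, such as those with a large mean outcome or with at least one good unit. A group of size $r$ must then be compared with labeled groups of the same size. They obtain these by keeping $r$ units from each calibration group that has at least $r$. Smaller groups play no role, and a test group that is larger than all calibration groups is never selected.

\subsection{Selecting large groups}

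Labeling is usually the expensive step, so the labeled groups are often the smaller ones.

\paragraph{Pilot studies.} A program is tried on a few participants at each of many sites. One then chooses new sites at which the average outcome of a full cohort will be high.

\paragraph{Audits.} A sample of the transactions in each past account has been checked. One wishes to clear new accounts whose total error is small, although single errors can be very large.

\paragraph{Repeated evaluations.} A system has been run a few times on each benchmark task. One wants to pick new tasks on which its average reward over many runs will exceed a target.

\medskip
It is not clear that small groups can support any distribution-free statement in these examples. The mean of $r$ outcomes may be decided by values that occur once in $r$ draws, and most groups of size $n\ll r$ contain no such value. Normal approximation is unavailable for the same reason. This leads to the question of this paper: \emph{for which test group sizes can one select as well as if there were unlimited calibration groups of the right size?}

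\subsection{Our contributions}

Let $I_{\ge n}$ be the set of calibration groups with at least $n$ units. The answer is governed by
\begin{equation}\label{eq:Lambda}
\Lambda(r)=\max_{1\le n\le r}\ \frac nr\,\min\big\{n,\ \log(|I_{\ge n}|\vee1)\big\}.
\end{equation}
Truncation corresponds to the single term $n=r$.

\begin{itemize}
\item {\em Extrapolation of sums from arbitrary distributions.} From $n\gtrsim\sqrt r$ observations we construct a weighted draw that reproduces the distribution function of a sum of $r$ observations to any fixed accuracy. The weight has second moment $e^{O(r/n)}$. Both statements are uniform over all distributions on $\R^d$, and neither has extra logarithmic factors (Theorem~\ref{thm:draw}).

\item {\em A sharp threshold for group selection.} For additive nulls and scores we give a procedure that always controls the FDR and approaches the oracle when $\Lambda(r)\to\infty$ (Theorem~\ref{thm:upper}). If $\Lambda(r)$ stays bounded, no valid procedure approaches the oracle, for either of the two group nulls named in~\cite{leeren} (Theorem~\ref{thm:lower}).

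\item {\em The role of additivity.} Among the general group nulls allowed in~\cite{leeren} there is one for which any number of calibration groups is useless if each is one unit too small (Proposition~\ref{prop:general}).
\end{itemize}

Section~\ref{sec:setup} describes the setting and earlier work, and Section~\ref{sec:warm} motivates the construction. Section~\ref{sec:main} states the main results. Sections~\ref{sec:ext} and~\ref{sec:disc} contain extensions and a discussion. The proofs are in the Appendix.

\subsection{Notations}

We write $[n]=\{1,\dots,n\}$ and $a\vee b=\max(a,b)$. Inequalities between vectors are coordinatewise. For a distribution $P$, we write $Pf=\int f\,dP$ and $\|f\|=(P|f|^2)^{1/2}$. The imaginary unit is $\ii$.

\section{Problem setup}\label{sec:setup}

There are $K$ calibration groups and $M$ test groups. Group $k$ has a feature $G_k$ and units $Z_{k,i}=(X_{k,i},Y_{k,i})$, $i\in[N_k]$, with $Y_{k,i}\in\R$. The outcomes of the test groups are unobserved. We condition on all group sizes and treat them as arbitrary fixed numbers. Write $r_j=N_{K+j}$.

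\begin{assumption}[Conditionally i.i.d.\ units]\label{asm}
The pairs $(G_k,P_k)$, $k\in[K+M]$, are i.i.d., where $P_k$ is an unobserved distribution. Given these pairs, the units are independent and $Z_{k,i}\sim P_k$.
\end{assumption}

This is the usual two-layer model, and the leading example of hierarchical exchangeability. The law of $(G_k,P_k)$ is unrestricted. We consider \emph{additive} nulls and scores,
\begin{equation}\label{eq:null}
H_j:\ \sum_{i=1}^{r_j}h(G_{K+j},Z_{K+j,i})\le0,
\qquad
V_j=\sum_{i=1}^{r_j}s(G_{K+j},X_{K+j,i}).
\end{equation}
Here $h$ and $s$ are fixed real measurable functions, which may depend on $r_j$. Small scores count as evidence against the null. The two examples in~\cite{leeren} are the \emph{mean null}, $h=y-c$, and the \emph{group-global null}, $h=\One{y>c}$. Nulls about a weighted mean or a sample quantile also have this form. A typical score is $c$ minus the average predicted outcome of the group.

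A possibly randomized procedure returns a set $\cR\subseteq[M]$. For a given $\alpha\in(0,1)$, we call it \emph{valid} if, under every distribution satisfying Assumption~\ref{asm}, the size-conditional FDR obeys
\[
\cFDR=\E\left[\frac{\sum_{j\in\cR}\One{H_j}}{|\cR|\vee1}\right]\le\alpha .
\]

\subsection{Comparison with an oracle}

Let $F_j(t)=\PP{V_j\le t,\ H_j}$. With unlimited calibration groups of size $r_j$, the conformal p-value of~\cite{jin} for group $j$ would be $p_j^*=F_j(V_j)$. Let $\cR^*_\beta$ be the output of the Benjamini--Hochberg (BH) procedure~\cite{bh} on these oracle p-values at level $\beta$, with $\cR^*_\beta=\varnothing$ for $\beta\le0$. Let $\Pow(\cR)$ be the expected number of selected non-null groups, divided by $M$. We define the \emph{minimax gap} by
\[
\gamma^*=\inf\big\{\gamma>0:\ \text{some valid $\cR$ has }\Pow(\cR)\ge\Pow(\cR^*_{\alpha-\gamma})-\gamma\text{ under every distribution}\big\}.
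\]
The slack in the level is needed because the oracle's power can jump as a function of $\alpha$.

\subsection{Related work}

Distribution-free prediction for grouped data is studied in~\cite{dunn,lbw,duchi}, and selection in~\cite{leeren}, with an online version in~\cite{sun}. Mallick et al.~\cite{mallick} treat a mismatch in group sizes when the test group is partly labeled. They too calibrate only on groups that are large enough. Our step from an estimated distribution function to valid p-values is in the spirit of the calibration-conditional p-values of~\cite{bates}.

Extrapolation with signed weights goes back to Good and Toulmin~\cite{gt}, and the range $n\log n$ for unseen species is due to Orlitsky, Suresh and Wu~\cite{osw}. Polynomial approximation and moment matching are standard in this area~\cite{wuyang,vinayak}. The closest results concern binary outcomes, where the probability that the group-global null fails is known as pass@$r$. Singh and Singh~\cite{singh} study its partial identification from smaller groups. The paper~\cite{passN} characterizes when it can be estimated consistently from groups of a common size, using Chebyshev expansions. We therefore claim no novelty for the estimation threshold in that case. Minimax rates for majority vote and related threshold metrics appear in~\cite{majority}. For exchangeable bits, a quadratic range for indistinguishability, up to logarithms, is shown in~\cite{bmtw}. These binary problems reduce to approximating a function of one variable. For a real outcome the unknown is a whole distribution, with arbitrary tails and atoms, and this is the case that Theorem~\ref{thm:draw} handles.

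Our construction borrows the unitary operator and the bisection scheme of Kothari and O'Donnell's quantum mean estimator~\cite{ko}, and the idea of first locating extreme quantiles from Hamoudi~\cite{hamoudi}. That quantum algorithms produce bounded low-degree polynomials is the polynomial method of~\cite{beals}. Simulation of $D$ quantum queries by $O(D^2)$ samples appears in~\cite{twz}, and quantum arguments for classical estimation appear in~\cite{wang}. We need the regime of far fewer than $D^2$ samples, which Lemma~\ref{lem:coin} covers. Splitting a sum into rare large terms and a nearly Gaussian remainder is the classical device of Kolmogorov and Le Cam~\cite{lecam}.

\section{Warm-up}\label{sec:warm}

\subsection{Review of selection by truncation}

For a test group of size $r$, the first $r$ units of each group in $I_{\ge r}$ are exchangeable with the test group. Lee and Ren~\cite[Appendix B.1]{leeren} use this to build an e-value for an arbitrary group null, and they apply the e-BH procedure~\cite{ebh}. Their e-value is at most $|I_{\ge r}|+1$, while e-BH only selects e-values of at least $1/\alpha$. The group therefore cannot be selected when $|I_{\ge r}|+1<1/\alpha$.

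\subsection{Failure of extrapolation for general nulls}

At that level of generality, smaller groups cannot help.

\begin{proposition}\label{prop:general}
Suppose that $N_k\le n$ for all $k\in[K]$ and that $r_j=n+1$ for all $j$. For every $\delta>0$ there are a null event, symmetric in the outcomes of a group, and a distribution satisfying Assumption~\ref{asm}, such that each null has probability at most $\delta$ and yet every valid procedure has $\PP{\cR\ne\varnothing}\le\alpha$, whatever $K$ and $M$ are.
\end{proposition}

For $\delta<\alpha$ the oracle selects every group in this example. Any positive result must thus use the form of the null.

\subsection{Intuition behind our proposal}

Take binary outcomes with success probability $p$, so that the group-global null has probability $(1-p)^r$. If $B$ successes are seen in $n$ trials, the Good--Toulmin statistic $(1-r/n)^B$ has mean $(1-rp/n)^n$ and second moment at most $\exp(r^2p/n)$. In the relevant range $p\asymp1/r$, the mean is about right and the second moment is $e^{O(r/n)}$. Averaging over $K$ groups can absorb this if $r\ll n\log K$. There is a second limit. Every expectation is a polynomial of degree at most $n$ in $p$, and a bounded polynomial of this degree cannot vary on a scale finer than $1/n^2$. So we also need $r\ll n^2$.

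For real outcomes we describe a sum of $r$ terms by its few most extreme terms, together with the mean and variance of the others. The extremes are rare events, and a refinement of the argument above handles them. The mean is harder. It is needed with precision $\sigma/\sqrt r$, and $n$ observations only give $\sigma/\sqrt n$. A quantum algorithm, however, reaches precision $\sigma/\sqrt r$ in $D\asymp\sqrt r$ steps. Its outcome probabilities are polynomials of degree about $D$ in the unknown distribution, and we show that they have unbiased classical estimators with second moment $e^{O(D^2/n)}$. Because they are true probabilities under \emph{every} distribution, a rare failure in an earlier step is not magnified by the large weights.

\section{Main results}\label{sec:main}

\subsection{Signed draws of a large sum}

\begin{theorem}\label{thm:draw}
For every $d$ there is a constant $A=A(d)\ge3$ with the following property. Let $\eps\in(0,1/2]$, and let $n\le r$ be positive integers with $n^2\ge\eps^{-A}r$. There is a randomized map $(\xi_1,\dots,\xi_n)\mapsto(W,\hat S)\in\R\times\R^d$ such that, for every distribution $P$ on $\R^d$ and i.i.d.\ $\xi_1,\xi_2,\ldots\sim P$,
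\[
\sup_{t\in\R^d}\Big|\E\big[W\One{\hat S\le t}\big]-\PP{\xi_1+\dots+\xi_r\le t}\Big|\le\eps
\qquad\text{and}\qquad
\E W^2\le\exp\Big(\eps^{-A}\,\frac rn\Big).
\]
\end{theorem}

The map is explicit and does not depend on $P$. The error is measured without any smoothing, so the result covers lattice distributions, distributions with no mean, and distributions that change with $r$.

\subsection{Selection with signed draws}

We apply Theorem~\ref{thm:draw} with $d=2$ to the pairs $(s,h)$. Each calibration group then yields the score and the null status of one synthetic group of size $r_j$, together with a signed weight. Algorithm~\ref{alg} uses the weighted empirical distribution of these synthetic groups. In what follows $A=A(2)$.

\begin{algorithm}[h]
\caption{Selection of large groups with signed draws}\label{alg}
\KwIn{Calibration groups, test features, functions $h$ and $s$, level $\alpha$.}
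{\bf Step 1:} Let $\Lambda=\min_j\Lambda(r_j)$. If $\Lambda<2^{A+1}$, return $\varnothing$. Otherwise set $\eps=(2/\Lambda)^{1/A}$ and $\delta=\sqrt{2\eps}$.

{\bf Step 2:} For each $j$, let $n_j$ attain the maximum in~\eqref{eq:Lambda} for $r=r_j$. For each $k\in I_{\ge n_j}$, apply Theorem~\ref{thm:draw} to $(s(G_k,X_{k,i}),h(G_k,Z_{k,i}))_{i\in[n_j]}$, obtaining $(W_{j,k},\hat S_{j,k})$.

{\bf Step 3:} Set $\hat F_j(t)=|I_{\ge n_j}|^{-1}\sum_{k\in I_{\ge n_j}}W_{j,k}\One{\hat S_{j,k}\le(t,0)}$ and $p_j=\hat F_j(V_j)\vee\delta$.

\KwOut{The set $\cR$ selected by BH from $p_1,\dots,p_M$ at level $\alpha'=\alpha/(1+\delta)$.}
\end{algorithm}

\begin{theorem}\label{thm:upper}
For all $h$, $s$, $K$, $M$ and all group sizes, Algorithm~\ref{alg} is valid. Moreover, with $\gamma=3\Lambda^{-1/(4A)}$, every distribution satisfying Assumption~\ref{asm} has
\[
\E\big|\cR^*_{\alpha-\gamma}\setminus\cR\big|\le\gamma M .
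\]
In particular, $\gamma^*\le3\Lambda^{-1/(4A)}$.
\end{theorem}

\begin{remark}[Removing the randomness]
The proof uses only the bound $\E\sup_t|\hat F_j(t)-F_j(t)|\le\delta^2$. By Jensen's inequality, this bound survives averaging $\hat F_j$ over the auxiliary randomness and over the orderings of the units. Theorem~\ref{thm:upper} therefore also holds for a deterministic procedure.
\end{remark}

\subsection{The threshold is sharp}

\begin{theorem}\label{thm:lower}
Consider the mean null or the group-global null, with any score. For every $b\ge1$ and $\alpha\in(0,1)$ there are $\gamma_0>0$ and $r_0$, depending only on $b$ and $\alpha$, such that the following holds. If all test groups have size $r\ge r_0$ and $\Lambda(r)\le b$, then $\gamma^*\ge\gamma_0$.
\end{theorem}

Theorems~\ref{thm:upper} and~\ref{thm:lower} together answer our question.

\begin{corollary}\label{cor:iff}
Fix $\alpha$, and consider the mean null or the group-global null with any additive score. Along any sequence of problems with common test size $r\to\infty$, and with arbitrary $K$, $M$ and calibration sizes,
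\[
\gamma^*\to0\quad\Longleftrightarrow\quad\Lambda(r)\to\infty .
\]
If all calibration groups have size $n\le r$, the condition reads $r=o(n\min\{n,\log K\})$.
\end{corollary}

\begin{remark}[Unequal sizes]
Suppose the calibration sizes are drawn from a fixed geometric distribution. The largest has order $\log K$, and truncation stops there. For a small constant $a>0$, with high probability at least $\sqrt K$ groups have size at least $a\log K$. Hence the true range is $r=o(\log^2K)$.
\end{remark}

\section{Extensions}\label{sec:ext}

\paragraph{Joint inference on groups and individuals.}
Let $R_j$ be the number of selections in Algorithm~\ref{alg} when $p_j$ is replaced by zero, and put
\begin{equation}\label{eq:eval}
e_j=\frac{M}{\alpha R_j}\One{p_j\le\alpha'R_j/M}.
\end{equation}
The proof of Theorem~\ref{thm:upper} shows that $\E[e_j\One{H_j}]\le1$ given the sizes. These are conditional e-values in the sense of~\cite{leeren}, so they can be pooled with individual-level e-values in one e-BH step.

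\paragraph{Sums of exchangeable variables.}
Conditioning on the de Finetti measure and applying Theorem~\ref{thm:draw} with $\eps=(r/n^2)^{1/A}$ gives the next statement, which is trivial when this $\eps$ exceeds $1/2$.

\begin{corollary}\label{cor:exch}
Let $(\xi_i)$ and $(\xi_i')$ be infinite exchangeable sequences in $\R^d$ whose first $n$ terms have the same joint law. Then, for all $r\ge n$,
\[
\sup_t\Big|\PP{\xi_1+\dots+\xi_r\le t}-\PP{\xi'_1+\dots+\xi'_r\le t}\Big|\le2\,(r/n^2)^{1/A(d)} .
\]
\end{corollary}

The Bernoulli mixtures in the proof of Theorem~\ref{thm:lower} show that the left side need not vanish when $r$ is of order $n^2$.

\section{Discussion}\label{sec:disc}

Small calibration groups carry distribution-free information about the sums of much larger groups. The range over which they do so is the same for arbitrary real outcomes as for binary ones.

Our results locate this range, but they do not give the rate at which $\gamma^*$ vanishes inside it. The exponent $A$ produced by the proof is large. Algorithm~\ref{alg} should be read as a proof of attainability, and we make no claim about its performance at moderate sample sizes. The sharp dependence of $\gamma^*$ on $\Lambda$, and a practical procedure attaining it, remain open.

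Conditional independence matters for Theorem~\ref{thm:draw}. Majority on $r$ bits has approximate degree of order $r$~\cite{paturi}, so the theorem has no analogue for finitely exchangeable units with $n=o(r)$. It would also be interesting to know which nonadditive nulls behave like sums and which behave like the example of Proposition~\ref{prop:general}.

\appendix
\section*{Appendix}

\section{Tools for signed draws}

We use four classical facts.
\begin{enumerate}
\item[(F1)] \emph{V.~A. Markov's inequality}~\cite{rivlin}. A polynomial $q$ of degree at most $D$ satisfies $\sup_{[0,1]}|q^{(j)}|\le\frac{(2D^2)^j}{j!}\sup_{[0,1]}|q|$.
\item[(F2)] \emph{The Newman--Rivlin approximation}~\cite{sv}. For positive integers $s$ and $D$, some polynomial of degree at most $D$ is within $2e^{-D^2/(2s)}$ of $x^s$ on $[-1,1]$.
\item[(F3)] \emph{The Kolmogorov--Rogozin inequality}~\cite{petrov}. Suppose a real random variable gives probability at most $1-u$ to every closed interval of length $\lambda>0$. Then a sum of $r$ independent copies gives probability at most $C/\sqrt{ru}$ to every such interval, with $C$ absolute.
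\item[(F4)] \emph{Favard's inequality}~\cite{dl}. For $j\ge1$, a smooth $2\pi$-periodic function $F$ is within $\frac\pi2D^{-j}\sup|F^{(j)}|$ of a trigonometric polynomial of degree less than $D$.
\end{enumerate}

\subsection{Emulating an experiment}

An \emph{experiment} is a family of probability laws $\nu_P$, indexed by the distribution $P$ of one observation. We do not assume that it can be carried out from data. A pair $(W,\omega)$, computed without knowledge of $P$ from $n$ observations and auxiliary randomness, \emph{emulates} the experiment with \emph{error} $\eta$ and \emph{cost} $B$ if, for every $P$,
\[
\big|\E[Wg(\omega)]-\nu_Pg\big|\le\eta\quad\text{for all measurable }|g|\le1,
\qquad \E W^2\le B .
\]

Emulations compose. Suppose a second experiment depends on the output of a first, and is emulated with error $\eta_2$ and cost $B_2$ for every value of that output. Run the two emulations on disjoint observations and multiply the weights. Conditioning on the first shows that the cost is at most $B_1B_2$. Given the first output, the conditional mean of $W_2g$ is within $\eta_2$ of its ideal value, and so is bounded by $1+\eta_2$. Hence the error is at most $(1+\eta_1)(1+\eta_2)-1$.

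For $w\ge2$, we call an experiment \emph{$w$-affordable with error $\eta$} if it can be emulated with error $\eta$ and cost $\exp(w^ar/n)$ whenever $w^a\sqrt r\le n\le r$. Here $a$ is an exponent depending at most on $d$, which we are free to increase. The condition on $n$ forces $r\ge n\ge w^{2a}$. If the number of steps is bounded in terms of $d$, a composition of $w$-affordable steps is $w$-affordable, as one sees by sharing the observations equally.

\subsection{Extreme observations}

Attach an independent uniform label to each observation. Let $\prec_1,\dots,\prec_m$ be orders, each given by a real measurable function with ties broken by the label. The \emph{peeling experiment} draws $r>m$ observations and, for $i=1,\dots,m$, removes the $\prec_i$-largest remaining one, $x_i$. Its output is $x=(x_1,\dots,x_m)$.

Call $x$ \emph{admissible} if $x_{i'}\prec_ix_i$ whenever $i<i'$. Put
\[
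\mathcal B(x)=\{y:y\prec_ix_i\text{ for all }i\},\qquad p(x)=1-P(\mathcal B(x)).
\]
The law of the output is
\begin{equation}\label{eq:peel}
\frac{r!}{(r-m)!}\,\One{x\text{ admissible}}\,(1-p(x))^{r-m}\,P^m(dx),
\end{equation}
and given $x$ the other observations are i.i.d.\ from $P(\cdot\mid\mathcal B(x))$. A fresh observation lies outside $\mathcal B(x)$ exactly when it would be peeled from the enlarged sample. By symmetry,
\begin{equation}\label{eq:Ep}
\E\,p(x)=m/(r+1).
\end{equation}

\begin{lemma}\label{lem:peel}
For $\eta\in(0,1/2]$, the peeling experiment is $(m/\eta)$-affordable with error $\eta$.
\end{lemma}

\begin{proof}
Write $w=m/\eta$, $n'=\lfloor n/2\rfloor$ and $D=\lfloor\sqrt{\eta r}/(2m)\rfloor$. With $a$ large we have $m\le n/4$, $D\ge1$ and $r/D^2\le16m^2/\eta$.

\emph{Approximation.} Define a polynomial $\chi$ of degree $D-1$ by $\chi(\sin^2\vartheta)=\sin^2(D\vartheta)/(D\sin\vartheta)^2$. On $[0,1]$,
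\[
0\vee(1-D^2p)\le\chi(p)\le\min\{1,(D^2p)^{-1}\},
\]
where the lower bound follows from $\chi(0)=1$ and (F1) applied to $\chi-1/2$. By (F2), choose $q_0$ within
\[
\eta'=\frac{\eta}{2(m+1)}\Big(\frac{\eta}{16m^2}\Big)^m
\]
of $(1-p)^{r-m-n'}$ on $[0,1]$, of degree at most $\lceil\sqrt{2r\log(2/\eta')}\rceil$. Then $q=\chi^{m+1}q_0$ satisfies $|q|\le2$ and has degree $D_1\le w^C\sqrt r$, with $C$ absolute. With $a$ large, $m+D_1+n'\le n$.

Let $\tilde\nu_P$ be the signed measure obtained from~\eqref{eq:peel} by replacing $(1-p)^{r-m}$ with $(1-p)^{n'}q(p)$. We bound its distance from~\eqref{eq:peel} in total variation norm, in two stages. By~\eqref{eq:Ep}, inserting the factor $\chi^{m+1}$ costs at most $(m+1)D^2m/(r+1)\le\eta/2$. Next, under $P^m$ the variables $P\{y:x_i\prec_iy\}$ are independent and uniform, and $p(x)$ is at least their maximum. So $P^m\{p(x)\le u\}\le u^m$, and substituting $q_0$ costs at most
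\[
\eta'r^m\int_0^\infty\min\{1,(D^2u)^{-m-1}\}\,mu^{m-1}du=\eta'(m+1)(r/D^2)^m\le\eta/2 .
\]

\emph{Estimation.} Write $q(p)=\sum_jc_jp^j$. By (F1), $|c_j|\le2(2D_1^2)^j/(j!)^2$. Among the first $m+j+n'$ observations, let $\mathcal A_j$ be the set of admissible ordered $m$-tuples $x$ for which exactly $j$ of the other observations lie outside $\mathcal B(x)$. Then
\[
\E\sum_{x\in\mathcal A_j}\delta_x=\frac{(m+j+n')!}{j!\,n'!}\,\One{x\text{ admissible}}\,p(x)^j(1-p(x))^{n'}P^m(dx).
\]
Therefore
\[
\hat\nu=\frac{r!}{(r-m)!}\sum_{j=0}^{D_1}c_j\,\frac{j!\,n'!}{(m+j+n')!}\sum_{x\in\mathcal A_j}\delta_x
\]
has mean $\tilde\nu_P$. If $x\in\mathcal A_j$, each $x_i$ is among the $m+j$ largest observations in the order $\prec_i$. Hence $|\mathcal A_j|\le(m+j)^m\le m^me^j$, and the total variation norm of $\hat\nu$ is at most
\[
r^m\sum_j\frac{2(2D_1^2)^j}{j!\,n'^{\,m+j}}\,m^me^j\le2\Big(\frac{mr}{n'}\Big)^m\exp\Big(\frac{2eD_1^2}{n'}\Big)\le2\exp\Big(\frac{m^2r+2eD_1^2}{n'}\Big).
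\]
Draw an atom of $\hat\nu$ with probability proportional to its absolute mass. Let $W$ be the sign of that atom times the norm of $\hat\nu$, with $W=0$ if $\hat\nu=0$. This emulation has the required error and cost.
\end{proof}

\subsection{A coin that amplifies the mean}

For a real measurable $f$, let $\varphi=(1-\ii f)/(1+\ii f)$, so that $|\varphi|=1$. Following~\cite{ko}, define
\[
Ug=2P(\varphi g)-\varphi g .
\]
This is multiplication by $\varphi$ followed by a reflection, so it is unitary on the complex space $L^2(P)$. Thus $z_D=P(U^D1)$ has modulus at most one. The \emph{$(f,D)$-coin} is the experiment whose output is $\pm1$ with mean $-\operatorname{Im}z_D$.

\begin{lemma}\label{lem:coin}
\textnormal{(a)} If $\|f\|\le\kappa\le1$ and $D|Pf|\le1/2$, the mean of the coin is within $5\kappa$ of $\sin(2D\,Pf)$.

\textnormal{(b)} For every $f$ and every $n\ge D$, the coin can be emulated from $n$ observations with error zero and cost $\exp(4D^2/n+4D/\sqrt n)$.
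\end{lemma}

Part (a) is a version of the estimate in~\cite{ko}. Part (b) is what allows us to use it with classical data.

\begin{proof}
(a) Let $\mu=Pf$ and $u=1+\ii f$. Then $Uu=u-2\ii\mu$, so
\[
Uu-e^{-2\ii\mu}u=(1-2\ii\mu-e^{-2\ii\mu})u+2\ii\mu(u-1).
\]
Since $|\mu|\le\kappa$ and $\|u\|\le2$, the right side has norm at most $4\mu^2+2|\mu|\kappa\le6|\mu|\kappa$. By unitarity and telescoping, $\|U^Du-e^{-2\ii D\mu}u\|\le3\kappa$. As $\|u-1\|\le\kappa$, we get $|z_D-e^{-2\ii D\mu}|\le5\kappa$.

(b) For a point $y$, define $U_yg=2(\varphi g)(y)-\varphi g$ on bounded functions. The bounded kernel
\[
\psi(y_1,\dots,y_D)=\big(\varphi\,U_{y_{D-1}}\cdots U_{y_1}1\big)(y_D)
\]
does not involve $P$. Let $\hat z$ be its average over all ordered $D$-tuples of distinct observations.

To compute the Hoeffding decomposition, write $U_y=U+\Delta_y$, where
\[
\Delta_yg=2\{(\varphi g)(y)-P(\varphi g)\}
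\]
is a \emph{constant} function. Write the final evaluation as $(\varphi g)(y)=P(\varphi g)+\frac12\Delta_yg$. Expanding gives $\psi=\sum_{I\subseteq[D]}\psi_I$, where $I$ records the positions at which $\Delta$ is chosen. The empty set gives $P(\varphi U^{D-1}1)=z_D$. Each $\Delta_y$ resets the function to a constant, so for $I=\{i_1<\dots<i_j\}$ and $i_0=0$ the term factorizes:
\[
\psi_I=c_I\prod_{t=1}^jg_t(y_{i_t}),\qquad g_t(y)=\Delta_yU^{\,i_t-i_{t-1}-1}1 .
\]
Here $c_I=1/2$ if $i_j=D$, and $c_I=P(\varphi U^{D-1-i_j}1)$ otherwise. By unitarity $|c_I|\le1$ and $\|g_t\|\le2$, and clearly $Pg_t=0$.

Products of centered factors on different sets of observations are orthogonal. Hence $\E\hat z=z_D$, the average of $\psi_I$ has $L^2$ norm at most $2^j\binom nj^{-1/2}$, and different values of $j$ give orthogonal terms. Using $\binom Dj/\binom nj\le(D/n)^j$,
\[
\E|\hat z-z_D|^2\le\sum_{j=1}^D\frac{4^j\binom Dj^2}{\binom nj}\le\Big(1+\frac{4D}n\Big)^D-1\le e^{4x}-1,\qquad x=\frac{D^2}n .
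\]

Let $v=-\operatorname{Im}\hat z$. The signed measure with masses $(1\pm v)/2$ at $\pm1$ is unbiased for the law of the coin. Its norm is $1\vee|v|\le1+|v-\E v|$. Drawing from it as in Lemma~\ref{lem:peel} gives
\[
\E W^2\le\big(1+\sqrt{e^{4x}-1}\big)^2\le\big(1+2\sqrt x\,e^{2x}\big)^2\le e^{4x+4\sqrt x}.\qedhere
\]
\end{proof}

\subsection{Means to the precision of $r$ observations}

\begin{lemma}\label{lem:mean}
Let $|f|\le L$, with $f$ and $L$ known, and let $\eta\in(0,1/2]$. There is an experiment, $(1/\eta)$-affordable with error $\eta$, whose output $\hat\mu$ satisfies, with probability at least $1-3\eta$,
\[
r\,|\hat\mu-Pf|\le\eta\sqrt{L^2+rPf^2}.
\]
\end{lemma}

\begin{proof}
If $L=0$, output zero. Otherwise write $v=Pf^2$.

\emph{Finding the scale.} Let $T$ be the maximum of $f(\xi_i)^2/u_i$ over $r$ observations, where the $u_i$ are independent uniform variables. This is a peeling experiment with $m=1$, so Lemma~\ref{lem:peel} applies. Each ratio exceeds $t>0$ with probability at most $v/t$, with equality when $t\ge L^2$. Hence $\PP{T>rv/\eta}\le\eta$ and $\PP{T\vee L^2<\eta rv}\le e^{-1/\eta}\le\eta$. With probability at least $1-2\eta$, the number $\tau^2=(T\vee L^2)/(\eta r)$ therefore satisfies
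\[
v\le\tau^2\le\frac{L^2+rv}{\eta^2r}.
\]
It remains to estimate $\mu=Pf$ within $\tau/D$, where $D=\sqrt r/\eta^2$, with failure probability at most $\eta$ when $v\le\tau^2$. Rescale so that $\tau=1$.

\emph{Bisection.} Let $\kappa=1/50$, $\ell=\log(2/\eta)$ and $h_j=(2/3)^j$, and let $J$ be the least integer with $h_J\le1/D$. We maintain an interval $[c_j-h_j,c_j+h_j]$, starting with $[-1,1]$. In round $j=0,\dots,J-1$, toss the $(f_j,D_j)$-coin $t_j$ times, where
\[
f_j=\tfrac\kappa2(f-c_j),\qquad D_j=\Big\lfloor\frac1{\kappa h_j}\Big\rfloor,\qquad t_j=\lceil50(J-j)\ell\rceil .
\]
Keep the right two thirds of the interval if the tosses have a positive sum, and the left two thirds otherwise. Output $c_J$.

Suppose $v\le1$ and $\mu$ lies in the current interval. Then $\|f_j\|\le\kappa$ and $|2D_jPf_j|\le1$. If $|\mu-c_j|\le h_j/3$, either choice retains $\mu$. Otherwise $|2D_jPf_j|\ge(1-\kappa)/3$. By Lemma~\ref{lem:coin}(a), the mean of the coin then has the sign of $\mu-c_j$ and modulus at least $\sin(0.98/3)-0.1>1/5$. By Hoeffding's inequality the round fails with probability at most $e^{-t_j/50}\le(\eta/2)^{J-j}$. These probabilities sum to at most $\eta$.

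\emph{Cost.} Since $D_j\le75D(2/3)^{J-j}$, we have
\[
D_{\rm tot}:=\sum_jt_jD_j\le C\ell D,\qquad\sum_jt_j\sqrt{D_j}\le C\ell\sqrt D .
\]
Given $n\ge D_{\rm tot}$ observations, let $\lambda=\lfloor n/D_{\rm tot}\rfloor$ and give $\lambda D_j$ of them to each toss in round $j$. By Lemma~\ref{lem:coin}(b), the bisection is emulated with error zero for every $P$ and every $\tau>0$. The logarithm of its cost is at most
\[
\frac{4D_{\rm tot}}\lambda+\frac4{\sqrt\lambda}\sum_jt_j\sqrt{D_j}\le C\ell^2\Big(1+\frac{D^2}n\Big).
\]
As $D^2=r/\eta^4$, the bisection is $(1/\eta)$-affordable.
\end{proof}

\section{Technical proofs}

\subsection{Proof of Proposition~\ref{prop:general}}

We use Shamir's secret sharing~\cite{shamir}. Let $q$ be a prime, identify $\mathbb F_q^2$ with a subset of $\R$, and let all features be constant. Each group draws a polynomial $\pi$ over $\mathbb F_q$, and its outcomes are $(u_i,\pi(u_i))$ with $u_i$ i.i.d.\ uniform. The null says that the $n+1$ outcomes lie on the graph of a polynomial of degree less than $n$.

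In the first model $\pi$ is uniform among polynomials of degree less than $n$. Every null is then true, so validity gives $\PP{\cR\ne\varnothing}\le\alpha$. In the second model $\pi$ is uniform among polynomials of degree at most $n$. A null then requires two equal $u_i$ or a zero leading coefficient, which has probability at most $(n+1)^2/q\le\delta$ for large $q$. In both models the values of $\pi$ at any $n$ distinct points are independent and uniform. The observed data thus have the same law, and the bound on $\PP{\cR\ne\varnothing}$ holds in the second model too. \qed

\subsection{Proof of Theorem~\ref{thm:draw}}

In this proof $C$ depends only on $d$. Let $\theta\le1/2$ be the reciprocal of an integer, and set
\[
k=\theta^{-8},\qquad m=2dk,\qquad\eta=\theta^5,\qquad r'=r-m .
\]
We construct an experiment that is $(m/\eta)$-affordable with error $C\eta$, and whose output $\tilde S$ satisfies
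\begin{equation}\label{eq:goal}
\sup_t\big|\mathbb P\{\tilde S\le t\}-\PP{S\le t}\big|\le C\theta,\qquad S=\xi_1+\dots+\xi_r .
\end{equation}
Taking $\theta$ to be a small multiple of $\eps$ then proves the theorem, since $m/\eta$ is at most a power of $1/\eps$. By increasing the exponent we may assume $\sqrt r\ge m/\eta^2$. In particular, $r\le2r'$.

\paragraph{The experiment.}
\begin{enumerate}
\item Peel $x=(x_1,\dots,x_m)$ from $\xi_1,\dots,\xi_r$, using the increasing and the decreasing order of each coordinate $k$ times each. Let $b_l$ be the $l$-th coordinate of the last point removed for being largest in coordinate $l$. Define $a_l$ likewise for being smallest, and let $L_l=b_l-a_l\ge0$. Every point of $\mathcal B=\mathcal B(x)$ has its $l$-th coordinate in $[a_l,b_l]$.
\item Draw a fresh observation $\xi_0$. If $\xi_0\notin\mathcal B$, output zero. Otherwise put $f(y)=(y-\xi_0)\One{y\in\mathcal B}$, so that $|f_l|\le L_l$.
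\item Use Lemma~\ref{lem:mean}, with bounds $L_l$ and $L_lL_{l'}$, to get an estimate $\hat u$ of $Pf$ and a symmetric estimate $\hat Q$ of $P(ff^\top)$.
\item Let $\hat\beta_l^2=L_l^2+r(\hat Q_{ll}\vee0)$. On the coordinates with $L_l>0$, divide entry $(l,l')$ of $r'(\hat Q-\hat u\hat u^\top)$ by $\hat\beta_l\hat\beta_{l'}$, project onto the positive semidefinite cone in Frobenius norm, and scale back. Call the result $\hat\Gamma$, with zeros in all other entries. Output
\[
\tilde S\sim N\Big(\sum_ix_i+r'(\xi_0+\hat u),\ \hat\Gamma\Big).
\]
\end{enumerate}
By Lemmas~\ref{lem:peel} and~\ref{lem:mean} and composition, this experiment is $(m/\eta)$-affordable with error $C\eta$. The rest of the proof concerns the experiment itself, so no signed weights occur.

\paragraph{Accuracy of the moments.}
Given $x$, let $\mu$ and $\Sigma$ be the mean and covariance of $P(\cdot\mid\mathcal B)$. Write $p=p(x)$, $\Gamma=r'\Sigma$, $s_l^2=\Gamma_{ll}$ and $z=\mu-\xi_0$. Define
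\[
\beta_l^2=L_l^2+rPf_l^2,\qquad\omega_l=\theta s_l+\theta^{-3}L_l .
\]
Let $\mathcal E$ be the event that $p\le\eta/\sqrt r$, that $\xi_0\in\mathcal B$, that $z_l^2\le\Sigma_{ll}/\theta^2$ for all $l$, and that all estimates in step 3 meet the bound of Lemma~\ref{lem:mean}. By~\eqref{eq:Ep} and the inequalities of Markov and Chebyshev, $\mathbb P(\mathcal E^c)\le C\theta$.

We work on $\mathcal E$. Since $P(f_l^2f_{l'}^2)\le L_l^2Pf_{l'}^2$, Lemma~\ref{lem:mean} gives
\[
r|\hat u_l-Pf_l|\le\eta\beta_l,\qquad r|\hat Q_{ll'}-P(f_lf_{l'})|\le\eta\beta_l\beta_{l'} .
\]
In particular $|\hat\beta_l^2-\beta_l^2|\le\eta\beta_l^2$. Also $Pf=(1-p)z$ and $P(ff^\top)=(1-p)(\Sigma+zz^\top)$, so $r\Sigma_{ll}$ and $rz_l^2$ are at most $2\beta_l^2$. It follows that
\[
r'|\mu_l-\xi_{0,l}-\hat u_l|\le rp|z_l|+\eta\beta_l\le3\eta\beta_l .
\]
Moreover, the matrix
\[
\Gamma-r'\{P(ff^\top)-Pf\,Pf^\top\}=p\Gamma-r'p(1-p)zz^\top
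\]
has entries of modulus at most $4\eta\beta_l\beta_{l'}$. Using $|Pf_l|\le\beta_l/\sqrt r$, we find that each entry of $r'(\hat Q-\hat u\hat u^\top)$ is within $C\eta\beta_l\beta_{l'}$ of $\Gamma_{ll'}$. The projection does not increase the rescaled Frobenius distance to $\Gamma$, so the same holds for $\hat\Gamma$. Finally $\beta_l\le L_l+2s_l/\theta\le2\omega_l/\theta^2$. As $\eta=\theta^5$, on $\mathcal E$ we have
\begin{equation}\label{eq:mom}
r'|\mu_l-\xi_{0,l}-\hat u_l|\le C\theta\omega_l,\qquad|\hat\Gamma_{ll'}-\Gamma_{ll'}|\le C\theta\omega_l\omega_{l'} .
\end{equation}

\paragraph{Smooth comparison.}
Fix $t$ and condition on $x$. Let $\mathcal J=\{l:L_l>0\}$. On $\mathcal E$, the coordinates of $S$ and $\tilde S$ outside $\mathcal J$ are equal and are determined by $x$. Fix a smooth nonincreasing function $\phi$ that equals one on $(-\infty,0]$ and zero on $[1,\infty)$. Put
\[
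g^+(y)=\prod_{l\notin\mathcal J}\One{y_l\le t_l}\prod_{l\in\mathcal J}\phi\Big(\frac{y_l-t_l}{\omega_l}\Big),
\]
and define $g^-$ in the same way with $\phi(\cdot+1)$. Then
\[
g^-(y)\le\One{y\le t}\le g^+(y),\qquad g^+(y)-g^-(y)\le\sum_{l\in\mathcal J}\One{|y_l-t_l|\le\omega_l}.
\]
In the variables $y_l/\omega_l$, $l\in\mathcal J$, both functions have derivatives up to order three bounded by $C$.

Given $x$, the vector $S-\sum_ix_i$ is a sum of $r'$ i.i.d.\ terms whose $l$-th coordinate has range at most $L_l$. Replace these terms one at a time by Gaussians with the same mean and covariance. By Taylor's theorem, this changes $\E[g^\pm(S)\mid x]$ by at most
\[
C\sum_{l\in\mathcal J}L_ls_l^2/\omega_l^3\le C\theta .
\]
Next, interpolate linearly between the parameters of the resulting Gaussian and those used in step 4. The derivative of the expectation along this path is bounded by $C$ times the rescaled differences of the means and covariances. By~\eqref{eq:mom}, the change is at most $C\theta$ on $\mathcal E$. Therefore $|\E g^\pm(\tilde S)-\E g^\pm(S)|\le C\theta$, and
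\begin{equation}\label{eq:strip}
\big|\mathbb P\{\tilde S\le t\}-\PP{S\le t}\big|\le C\theta+\sum_{l=1}^d\PP{L_l>0,\ |S_l-t_l|\le\omega_l}.
\end{equation}

\paragraph{Anti-concentration.}
Fix $l$. We split the last event into two cases, each determined by $x$.

\emph{Case 1: $s_l\ge\theta^{-4}L_l>0$.} Here $\omega_l\le2\theta s_l$. By the Berry--Esseen theorem given $x$, the conditional probability that $|S_l-t_l|\le\omega_l$ is at most $C\theta+CL_l/s_l\le C\theta$.

\emph{Case 2: $s_l<\theta^{-4}L_l$.} Here $\omega_l\le2\theta^{-3}L_l$, and we use the randomness of the extremes. Let $u=k/(2r)<1/2$, and let $\zeta$ denote the $l$-th coordinate of one observation. Choose nonrandom $a^*\le b^*$ with
\[
\PP{\zeta<a^*}\le u\le\PP{\zeta\le a^*},\qquad\PP{\zeta>b^*}\le u\le\PP{\zeta\ge b^*}.
\]
If $b_l>b^*$, then at least $k$ observations exceed $b^*$ in coordinate $l$. By Chebyshev's inequality this has probability at most $2/k$, and the same holds for $a_l<a^*$. So $L_l\le L^*:=b^*-a^*$, except with probability $4/k$. If $L^*=0$, this already bounds the probability of Case 2.

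If $L^*>0$, every closed interval of length $L^*/2$ misses $(-\infty,a^*]$ or $[b^*,\infty)$, and so has probability at most $1-u$. Covering by such intervals and using (F3),
\[
\PP{|S_l-t_l|\le2\theta^{-3}L^*}\le C\theta^{-3}/\sqrt k=C\theta .
\]

Both cases contribute at most $C\theta$ to~\eqref{eq:strip}. This proves~\eqref{eq:goal}. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}

If $\Lambda<2^{A+1}$, then $\cR=\varnothing$ and $\gamma>1$, so both claims are trivial. Otherwise $\eps\le1/2$.

\paragraph{Estimation error.}
Write $K_j=|I_{\ge n_j}|$ and $E_j=\sup_t|\hat F_j(t)-F_j(t)|$. By the choice of $n_j$,
\[
n_j^2\ge2\eps^{-A}r_j,\qquad\log K_j\ge2\eps^{-A}r_j/n_j .
\]
Apply Theorem~\ref{thm:draw} given $(G_k,P_k)$, and then average. This gives $\sup_t|\E\hat F_j(t)-F_j(t)|\le\eps$ and $\E W_{j,k}^2/K_j\le\exp(-\eps^{-A})$.

By symmetrization, $\E\sup_t|\hat F_j-\E\hat F_j|$ is at most twice the expected supremum of the modulus of the same average with random signs. Once the terms are sorted by the first coordinate of $\hat S_{j,k}$, that supremum is at most a maximum of partial sums. Doob's $L^2$ inequality then gives
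\[
\E E_j\le\eps+4\sqrt{\E W_{j,k}^2/K_j}\le\eps+4\exp(-\eps^{-3}/2)\le2\eps=\delta^2 .
\]

\paragraph{Validity.}
Let $\mathcal D$ denote the calibration data and the auxiliary randomness. Given $\mathcal D$, the pairs $(p_j,\One{H_j})$ are independent. The set $\{t:F_j(t)\le u\}$ is a lower set, so $\PP{F_j(V_j)\le u,\ H_j}\le u$. Since $p_j\ge\delta$ and $p_j\ge F_j(V_j)-E_j$,
\[
\PP{p_j\le u,\ H_j\mid\mathcal D}\le(u+E_j)\One{u\ge\delta}\le u(1+E_j/\delta).
\]
The count $R_j$ in~\eqref{eq:eval} depends only on the other p-values. Taking $u=\alpha'R_j/M$ gives
\[
\E[e_j\One{H_j}]\le\frac{\alpha'}{\alpha}\Big(1+\frac{\E E_j}\delta\Big)\le1 .
\]
For BH, $j\in\cR$ implies $R_j=|\cR|$ and $p_j\le\alpha'R_j/M$. Hence $\cFDR\le\frac\alpha M\sum_j\E[e_j\One{H_j}]\le\alpha$.

\paragraph{Power.}
We may assume $\gamma<\alpha$. Let $\cR^*=\cR^*_{\alpha-\gamma}$ and $\mathcal T=\{j:E_j>\delta\}$, so that $\E|\mathcal T|\le\delta M$. Suppose first that $\gamma|\cR^*|\ge2\delta M+|\mathcal T|$. Using $\alpha'\ge\alpha-\delta$, every $j\in\cR^*\setminus\mathcal T$ satisfies
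\[
p_j\le p_j^*+\delta\le\frac{(\alpha-\gamma)|\cR^*|}M+\delta\le\frac{\alpha|\cR^*|-\delta M-|\mathcal T|}M\le\frac{\alpha'|\cR^*\setminus\mathcal T|}M .
\]
Thus BH selects all of $\cR^*\setminus\mathcal T$. Whether or not the supposition holds, we therefore have
\[
|\cR^*\setminus\cR|\le(2\delta M+|\mathcal T|)/\gamma .
\]
The expectation of the right side is at most $3\delta M/\gamma$. This is at most $\gamma M$, because $3\delta=3\sqrt2\,(2/\Lambda)^{1/(2A)}\le\gamma^2$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

Let all features be constant. Let the outcomes of a group equal $c+1$ with a latent probability $p$, and $c$ otherwise. Both nulls then say that no outcome equals $c+1$, which has probability $(1-p)^r$. Put $D=\lceil\sqrt{42br}\rceil$.

\paragraph{Two mixing laws with matching moments.}
Suppose a polynomial $q$ of degree less than $D$ is within $\Delta\le1$ of $f(p)=(1-p)^r$ on $[0,1]$. Let $r\ge2j$, and take the $j$-th forward difference at zero with step $1/r$. On $[0,j/r]$ we have $|f^{(j)}|\ge(r/2)^je^{-j}$, while (F1) gives $|q^{(j)}|\le2(84br)^j/j!$. By the mean value theorem for differences,
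\[
(2e)^{-j}\le2(84b)^j/j!+2^j\Delta .
\]
Choose $j=j(b)$ so that the first term on the right is at most half of the left side, and let $r_0>\max\{2j,b\}$. Then $\Delta\ge\Delta_0:=(4e)^{-j}/2$.

By the Hahn--Banach and Riesz theorems, some signed measure of norm one annihilates all polynomials of degree less than $D$ and integrates $f$ to at least $\Delta_0$. It has total mass zero, so it equals $(\pi_+-\pi_-)/2$ for probability laws $\pi_\pm$ on $[0,1]$. These have equal moments of all orders less than $D$, and $\pi_+f-\pi_-f\ge2\Delta_0$.

\paragraph{Information in one group.}
Let $T_n$ be the total variation distance between the laws of $n$ outcomes under $\pi_+$ and under $\pi_-$. Then $T_n=0$ for $n<D$. We claim that, for all $n$,
\begin{equation}\label{eq:tv}
T_n\le5\exp\{-D^2/(21n)\}.
\end{equation}
For $|g|\le1$, put $B(p)=\sum_ig(i)\binom nip^i(1-p)^{n-i}$. Since $T_n=\sup_g\frac12|\pi_+B-\pi_-B|$, it suffices to approximate $B$ to this accuracy by a polynomial of degree less than $D$.

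The even periodic function $F(x)=B(\sin^2(x/2))$ is entire. For $z=x+\ii y$ it satisfies
\[
|F(z)|\le\big(|\sin(z/2)|^2+|\cos(z/2)|^2\big)^n=(\cosh y)^n\le e^{ny^2/2}.
\]
Cauchy's estimate on a circle of radius $\sqrt{i/n}$ gives $\sup_{\R}|F^{(i)}|\le(ein)^{i/2}$ for integers $i\ge1$. Take $i=\lfloor D^2/(e^3n)\rfloor$. If $i=0$, then~\eqref{eq:tv} is trivial. Otherwise (F4) gives a trigonometric polynomial of degree less than $D$ within $\frac\pi2e^{-i}$ of $F$. Its even part does at least as well, and is a polynomial of degree less than $D$ in $\sin^2(x/2)$. This proves~\eqref{eq:tv}.

\paragraph{Information in all but the largest groups.}
Order the calibration sizes so that $N_1\ge\dots\ge N_K$. Let $k>e^b$ with $N_k\ge D$, and put $n=\min\{N_k,r\}$. Since $|I_{\ge n}|\ge k$ and $\Lambda(r)\le b$, we have $n\min\{n,\log k\}\le br$. But $n^2\ge\min\{D^2,r^2\}>br$, so $n\log k\le br$. This forces $n<r$, and hence $n=N_k$. By~\eqref{eq:tv}, $T_{N_k}\le5k^{-2}$. Consequently, for every integer $k_0\ge e^b$,
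\begin{equation}\label{eq:sumtv}
\sum_{k>k_0}T_{N_k}\le5/k_0 .
\end{equation}

\paragraph{Two models.}
Let $a=\min\{\alpha,1-\alpha\}/2$, and draw the latent $p$ of each group from one of
\[
\Pi_\pm=a\big(\tfrac23\pi_\pm+\tfrac13\pi_\mp\big)+(1-a)\nu .
\]
Here $\nu$ is the law on $\{0,1\}$ for which the two null probabilities $\Pi_\pm f$ average to $\alpha$. It exists because $a\le\alpha\le1-a$. The null probabilities are then $\alpha\pm\zeta$, where $\zeta_0:=a\Delta_0/3\le\zeta\le a/6$. Note that $\Pi_-\ge\Pi_+/2$, and that the laws of a group of size $n$ in the two models are within $T_n$ in total variation.

Let $\cR$ be valid. In both models $\cR$ is independent of the test outcomes. Under $\Pi_+$ we thus have $\cFDR=(\alpha+\zeta)\mathbb P_+\{\cR\ne\varnothing\}$, which gives $\mathbb P_+\{\cR=\varnothing\}\ge\zeta_0$.

Take $k_0=\lceil\max\{e^b,10/\zeta_0\}\rceil$. First switch the groups $k>k_0$ from $\Pi_+$ to $\Pi_-$, using~\eqref{eq:sumtv}. Then switch the remaining groups, using $\Pi_-\ge\Pi_+/2$. We obtain
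\[
\mathbb P_-\{\cR=\varnothing\}\ge2^{-k_0}(\zeta_0-5/k_0)\ge2^{-k_0-1}\zeta_0 .
\]

Set $\gamma_0=(1-\alpha)2^{-k_0-1}\zeta_0$, and let $\gamma<\gamma_0$. Under $\Pi_-$ the score is constant and all oracle p-values equal $\alpha-\zeta\le\alpha-\gamma$, so $\cR^*_{\alpha-\gamma}=[M]$. Therefore
\[
\Pow(\cR^*_{\alpha-\gamma})-\Pow(\cR)\ge(1-\alpha+\zeta)\,\mathbb P_-\{\cR=\varnothing\}\ge\gamma_0>\gamma .
\]
Hence $\gamma^*\ge\gamma_0$. \qed

\end{document}
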